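# Boundary Estimation With Many Sensors: A Tight Tradeoff Between Samples and Rounds on the Square Grid

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study exact boundary recovery from noiseless binary samples on a square grid of side $w$. The region and its complement are connected, the region avoids the outer frame, and one of its at most $n\le w$ cut edges is given. The Cut Pursuit algorithm solves this problem with $O(n)$ samples taken one after another. We determine how far it can be parallelized. If samples are taken in $R\ge\log^8 n$ rounds, the optimal expected number of samples for randomized algorithms is $\Theta\big(n(1+\sqrt{\log n}/\log R)\big)$. Linear sample complexity is therefore possible exactly when $R\ge 2^{\Omega(\sqrt{\log n})}$. The lower bound uses a random filament that is slightly rough at every scale. The matching algorithm extrapolates the boundary and repairs what it misses, and is analyzed through Jones's traveling salesman theorem.**

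***Index Terms*—Active learning, boundary estimation, multi-robot sensing, query complexity.**

## I. Introduction

A map of a fire or a spill loses value while it is being made, and one way to make it sooner is to send more sensors. This helps only if there are many useful places to sample at the same moment. Efficient boundary estimators, however, use each measurement to decide where to take the next.

The Cut Pursuit (CuP) algorithm of Stalley *et al.* [1] is an example. It moves from one cut edge of a grid to the next, and recovers a boundary with $n$ cut edges from at most $2n$ samples. This is optimal up to a constant factor, but the samples form a chain of about $n$ decisions. Recursively quartering every square that meets the boundary takes only $O(\log n)$ rounds, but uses $O(n\log n)$ samples.

We find the optimal tradeoff for connected regions with connected complement, in the model of Section II. For $n$ at most the side of the grid and $R\ge\log^8 n$ rounds, the sample complexity is

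$$N^*(n,R)=\Theta\!\left(n\Big(1+\frac{\sqrt{\log n}}{\log R}\Big)\right).\tag{1}$$

Thus the chain of $n$ decisions can be shortened to $2^{\Theta(\sqrt{\log n})}$ rounds at a constant-factor cost in samples, and no further. As a consequence, we obtain the order of the optimal mission time for up to $n/\log^8n$ sensors with fixed speed and sampling time.

## II. Problem Formulation & Related Work

We rescale the grid $G_w$ of [1] to have vertex set $\{0,\dots,w\}^2$. Each vertex has a binary label, which a sample reveals exactly. Let $B$ be the set of vertices labeled 1, and let $C$ be the set of *cut edges*, whose ends have different labels. Lattice points outside the grid have label 0.

*Assumption 1:* The graph $G_w\setminus C$ has exactly two components, $B$ avoids the outer frame, and one cut edge is given.

In each *round*, an algorithm chooses a set of vertices and then receives their labels. Consider randomized algorithms that know $n$, use at most $R$ rounds, and output $C$ with probability at least $2/3$ whenever Assumption 1 holds and $|C|\le n$. Let $N^*(n,R)$ be the least worst-case expected number of samples among them.

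Logarithms are in base 2, $n$ exceeds an absolute constant, and $\lesssim$ hides absolute constants. Distances in the grid use the maximum norm.

### A. Related Work

CuP builds on the $S^2$ algorithm [2], whose analysis includes a linear counting lower bound for grid cuts. Neither work limits the number of rounds. Boundary tracking by several vehicles is studied in [3], [4], with the emphasis on motion. Parallel queries are analyzed for convex polygons in [5] and for box partitions in [6].

Closest to our question is the work of Brânzei and Li [7] on local search and fixed points in few rounds. Following [8], they query perimeters of nested squares, and they also launch fine searches in parallel along a coarse one. Carried over to our problem, such a scheme spends $O(n)$ samples on each of $O(1+\log n/\log R)$ scales. For planar local search with polynomially many rounds, the randomized bounds reported in [7] leave lower-order factors undetermined. We know of no earlier superlinear lower bound for our problem with polylogarithmically many rounds, and no linear-sample algorithm with $n^{o(1)}$ rounds.

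Several of our tools come from elsewhere. The geometric input is Jones's theorem [9]. An estimate of this type is also used in [10, App. C.4] to count the grid edges read by scans in a search for stationary points. Extrapolating a curve and searching across it is the predictor–corrector method [11].

Hidden random paths are standard in lower bounds for local search [12], [13], and small perturbations at many scales are the usual illustration of the exponent 2 in Jones's theorem. The conditioning step in Lemma 5 is the proof of the Lovász local lemma, in the form used in [14].

## III. Algorithm Description & Analysis

Join the centers of the two cells beside each cut edge. By planar duality, this gives a simple closed polygon $\Gamma$ of length $m=|C|$. It meets grid lines only at midpoints of cut edges. Such a midpoint is *known* once both ends of its edge have been sampled. No vertex is sampled twice.

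Squares are closed. We write $\ell(Q)$ for the side of $Q$ and $aQ$ for its concentric dilate. A dyadic square $Q$ is

- *active* if it meets $\Gamma$;
- *opened* if all vertices on its perimeter have been sampled;
- *primed* if $15Q$ contains two known points at distance at least $\ell(Q)$.

Since $\Gamma$ is connected, there are $O(m/\ell)$ active squares of any side $\ell\lesssim m$.

Let $R\ge\log^8n$, and let $r=2^h$ be the largest power of two with $r^7\le R$. Then $r\ge\log n$ and $h=\Theta(\log R)$. Choose $u$ uniformly from $\{0,\dots,h-1\}$ and set

$$K=\lceil\sqrt{\log n}/h\rceil,\qquad s_j=2^ur^{j+2}\quad(j\ge-1).$$

A *$j$-square* is a dyadic square of side $s_j$. For each $j\ge1$, choose a uniform residue $\xi_j$ modulo $s_{j-1}$. When a $j$-square is under discussion, we abbreviate $S=s_j$, $s=s_{j-1}$ and $\sigma=s_{j-2}$.

**Scouts.** A scout looks for points of $\Gamma$ at spacing $s$ near a primed $j$-square $Q$. Choose two points that prime $Q$. Exchange the coordinates if necessary so that the line $\Lambda$ through them has slope in $[-1,1]$. Let $I$ be the $x$-range of $15Q$. The *probe columns* are the integers $x\in I$ with $x\equiv\xi_j\pmod s$.

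To *probe* a column with guess $\hat y$, take $t=\sigma,2\sigma,4\sigma,\dots$ and sample its vertices in $64Q$ within $t+1$ of $\hat y$. Stop on finding a point $z=(x,y)$ of $\Gamma\cap64Q$ with $|y-\hat y|\le t$. Then sample the column within $\sigma+1$ of $z$. This costs $O(\sigma+|y-\hat y|)$ samples. If the column misses $\Gamma\cap64Q$, the scout halts.

The scout finds points $z_i=(x_i,y_i)$ from left to right. It starts with the first two probe columns, taking its guesses from $\Lambda$. After that, $x_{i+2}$ is the first probe column beyond $x_{i+1}$ with

$$10(x_{i+2}-x_i)\ge|y_{i+1}-y_i|,\tag{2}$$

and the guess is $2y_{i+1}-y_i$. The scout halts if there is no such column. Rule (2) makes it skip ahead after an expensive probe. Each square is scouted at most once, and the result is reused.

**Recursion.** A scout may overlook whole branches of $\Gamma$. Checking for these at every level would cost too much. Algorithm 1 therefore first refines what the scouts found, down to a base level $b$, and then searches only where loose ends remain. The members of a family $\mathcal F$ are handled in parallel.

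**Algorithm 1:** Parallel boundary estimation.

TRACE$(j,b,\mathcal F)$, for primed active $j$-squares $\mathcal F$:

1. If $j=b$, open all $j$-squares in $15Q$ for each $Q\in\mathcal F$, and return.
2. Run the scouts of $\mathcal F$.
3. Call TRACE$(j-1,b,\mathcal F_1)$, where $\mathcal F_1$ consists of the primed $(j-1)$-squares containing a point $z_i$ of these scouts.
4. Repeat $(15r)^2$ times: *select* and open every $(j-1)$-square in $\bigcup_{Q\in\mathcal F}15Q$ that contains an unopened $b$-square with a known point.
5. Call DESCEND$(j-1,b,h,\mathcal F_2)$, where $\mathcal F_2$ consists of the squares selected in line 4.

DESCEND$(j,b,t,\mathcal F)$, for active $j$-squares $\mathcal F$ and $t$ dividing $b$:

1. Sample the perimeters of $Q$ and $3Q$ for each $Q\in\mathcal F$. If $j=b$, return.
2. Call TRACE$(j,b',\mathcal F)$, where $b'$ is the largest multiple of $t$ less than $j$.
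3. Call DESCEND$(b',b,t,\mathcal F')$, where $\mathcal F'$ consists of the active $b'$-squares inside members of $\mathcal F$.

MAIN:

1. Sample the perimeters of squares of radius $1,2,4,\dots$ about an end of the given edge, until one has no cut edge. Let $D$ be its radius.
2. Let $J\ge0$ be largest with $256s_J\le D$. If there is none, go to line 4.
3. Open all active $J$-squares by breadth-first search from the given edge, and call DESCEND$(J,0,Kh,\cdot)$ on them.
4. Repeatedly sample the corners of all cells with a known point, until nothing new is found.

Note that $D\lesssim m\le n$. When $J$ exists, $\Gamma$ has diameter greater than $64s_J$. In particular, an opened square of level at most $J$ is active exactly when its perimeter has a known point.

### A. Theoretical Results

We first show that the algorithm is correct and meets its limit on rounds.

*Theorem 1:* Suppose Assumption 1 holds, $|C|\le n$ and $R\ge\log^8n$. Then Algorithm 1 always recovers $C$ in at most $R$ rounds.

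*Proof:* We prove two claims by induction on $j$.

(T) Let $Q\in\mathcal F$, and let $A$ be a component of $\Gamma\cap15Q$ that has a known point when TRACE is called. On return, all $b$-squares in $15Q$ that meet $A$ are opened.

(D) DESCEND opens all active $b$-squares inside members of $\mathcal F$.

Both are clear for $j=b$. For (T), call a $b$-square in $15Q$ *deficient* if it meets $A$, is unopened, and lies in no square selected by this call. Suppose one exists during line 4. Walk along $A$ from a known point toward it, stopping at the first point $z$ that lies in any deficient square. Either $z$ is the starting point, or it is on the perimeter of an opened $b$-square or of a selected square. In each case $z$ is known, so the next repetition selects a new square in $15Q$.

Only $(15r)^2$ squares are available for selection in $15Q$, so no deficient square survives line 4. Claim (D) at level $j-1$ now gives (T).

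For (D), line 1 primes each $Q\in\mathcal F$, because $\Gamma$ meets both perimeters. It also puts a known point on each component of $\Gamma\cap Q$. By (T), line 2 opens, and hence identifies, every member of $\mathcal F'$. Induction gives (D).

We now count rounds. A scout makes $O(r)$ probes of $O(h)$ rounds each, so lines 2 and 4 of TRACE take $O(r^2)$ rounds. In every call of TRACE, $h$ divides $b$ and $j-b\le Kh$. Let $t_i$ bound the rounds when $j-b\le i$.

For $i\le h$ we have $t_i\le2t_{i-1}+O(r^2)$, so $t_h=O(r^3)$. For $i>h$, line 5 consists of at most $K$ calls spanning at most $h$ levels each, so $t_i\le t_{i-1}+O(Kr^3)$. The descent in MAIN makes $\lceil J/(Kh)\rceil=O(K)$ calls. It therefore takes $O(K^3hr^3)=O(r^5)$ rounds.

Finding $D$ takes $O(\log n)$ rounds, and the breadth-first search takes $O(r^2)$. By (D), all active $0$-squares are opened before line 4 of MAIN, which then takes $O(s_0^2)=O(r^6)$ rounds. If $J$ does not exist, the same bound follows from $m\lesssim D^2\lesssim r^6$. The total is at most $r^7\le R$. ■

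To count samples, we use the following result.

*Jones's theorem* [9]: For a bounded set $P\subset\mathbb R^2$, let $\theta_P(Q)$ be the width of the narrowest strip containing $P\cap3Q$. The least length of a connected set containing $P$ is within absolute constant factors of

$$\operatorname{diam}P+\sum_{Q\text{ dyadic}}\theta_P(Q)^2/\ell(Q).$$

Let $\theta(Q)$ be the width of the narrowest strip containing $\Gamma\cap64Q$, and put

$$\mathcal J[a,a']=\sum_{a\le\ell(Q)\le a'}\theta(Q)^2/\ell(Q).$$

Since $64Q$ lies in the triple of the fifth ancestor of $Q$, Jones's theorem gives $\mathcal J[1,\infty]\lesssim m$. We also use an elementary fact.

(S) If two points of $\Gamma\cap64Q$ are at least $\ell(Q)$ apart, then all of $\Gamma\cap64Q$ is within $O(\theta(Q))$ of the line through them.

Call $Q$ *rough* if $\theta(Q)>\eta\ell(Q)$. The absolute constant $\eta$ is chosen so that the distance in (S) is otherwise at most $\ell(Q)/1000$.

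Strips do not detect a curve that doubles back, so we measure this separately. Let $\psi$ be a nonzero linear form with coefficients in $\{0,\pm1,\pm2\}$, and let $c$ be an integer. An *excursion* for $(\psi,c)$ is a component of $\Gamma\cap\{\psi>c\}$ other than $\Gamma$ itself. Its *height* is the maximum of $\psi-c$ on it. Each unit segment of $\Gamma$ contains $O(1)$ ends of excursions, so there are $O(m)$ excursions over all $(\psi,c)$.

For an active $j$-square $Q$ with $1\le j\le J$, let $\nu(Q)$ count the excursions with an end in $64Q$ and height in $[\sigma/4,200S]$. Call $Q$ *good* if it is not rough and $\nu(Q)\le S$, and *bad* otherwise.

An orientation of the axes is *admissible* for $Q$ if two points of $\Gamma\cap15Q$ at distance at least $S$ span a line of slope in $[-1,1]$. Given such an orientation, let $E$ be the part of $\Gamma\cap64Q$ lying over $I$. An integer column $x\in I$ is *regular* if

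$$|y'-y|\le5|x'-x|+\sigma\quad\text{whenever }(x,y),(x',y')\in E.\tag{3}$$

Let $\iota(Q)$ count the irregular probe columns, summed over the at most two admissible orientations. Define the *loss* of $Q$ by

$$\kappa(Q)=\begin{cases}s\,(1+\iota(Q))&\text{if $Q$ is good},\\ S&\text{if $Q$ is bad}.\end{cases}$$

The loss depends on $\Gamma$, $u$ and $\xi_j$, but not otherwise on the course of the algorithm.

*Theorem 2:* Under the hypotheses of Theorem 1, Algorithm 1 takes $O\big(|C|(1+\sqrt{\log n}/\log R)\big)$ samples in expectation.

*Proof:* We use Lemmas 1–4 below. Outside its call to DESCEND, MAIN takes $O(m)$ samples. Three other costs remain.

*Scouts.* By Lemmas 2 and 3, their expected cost is $O(m)$ plus a constant times the expected sum of $\theta(Q)$ over active squares of levels $0,\dots,J$. Each power of two is one of the $s_j$ with probability at most $1/h$. By Cauchy–Schwarz, the expected sum is at most

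$$\frac1h\sum_Q\theta(Q)\le\frac1h\,\mathcal J[1,\infty]^{1/2}\Big(\sum_Q\ell(Q)\Big)^{1/2}\lesssim\frac{m\sqrt{\log n}}h,$$

where $Q$ ranges over active dyadic squares with $1\le\ell(Q)\le D$.

*Selected squares.* Let $e_i$ be $s_i$ times the number of distinct $i$-squares ever selected. Opening and priming these costs $O(e_i)$. Lemmas 4 and 1 give

$$e_{j-1}\lesssim\sum_{Q\text{ active }j\text{-square}}\kappa(Q)+\mathcal J[s_{j-1},s_j].$$

Hence $\mathbb E\sum_ie_i\lesssim m$ by Lemma 2.

*Base levels.* The remaining samples are taken in line 1 of the two procedures, at cost $O(s_b)$ for each active $b$-square in the family. Here $b=J$ or $h$ divides $b$. Level $J$ and the $O(K)$ levels divisible by $Kh$ cost $O(m)$ each.

Any other base level $b$ occurs only inside a descent launched by line 5 from selected $i$-squares with $b\le i<b+Kh$. Passing from a $j$-square to the squares it generates moves a distance $O(s_j)$. All squares handled in this descent are therefore within $O(s_i)$ of the selected ones.

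Apply Lemma 1 to the $O(1)$ squares of level $i$ around each selected $i$-square. The cost at level $b$ is at most a constant times

$$\sum_{b\le i<b+Kh}e_i+\mathcal J[s_b,s_{b+Kh}].$$

As $b$ runs over multiples of $h$, each term is counted at most $K+1$ times. The expected total is $O(Km)$. ■

The first lemma bounds the amount of boundary that can lie in a family of squares.

*Lemma 1:* Let $\mathcal W$ be a family of dyadic squares with sides in $[\rho,\rho']$, where $\rho\ge1$ is a power of two. The dyadic squares of side $\rho$ that meet $\Gamma\cap\bigcup\mathcal W$ have total side $O\big(\sum_{W\in\mathcal W}\ell(W)+\mathcal J[\rho,\rho']\big)$.

*Proof:* Keep only the maximal members of $\mathcal W$, which have disjoint interiors. For each $W$, take a maximal set $P\subset\Gamma\cap W$ with pairwise distances greater than $3\rho$. Then $O(|P|)$ squares of side $\rho$ meet $\Gamma\cap W$. Any connected set containing $P$ has length at least $(|P|-1)\rho$.

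Apply Jones's theorem to $P$. Terms with $\ell(Q)<\rho$ vanish. Terms with $\ell(Q)>\ell(W)$ sum to $O(\ell(W))$, since there are $O(1)$ nonzero terms per scale and $\theta_P(Q)\le\ell(W)$. Thus

$$|P|\rho\lesssim\ell(W)+\sum_{\rho\le\ell(Q)\le\ell(W),\ 3Q\cap W\ne\emptyset}\theta(Q)^2/\ell(Q).$$

Each $Q$ appears for $O(1)$ squares $W$. Summing over $W$ proves the lemma. ■

*Lemma 2:* (a) Let $Q$ be good, with an admissible orientation and center $(x_Q,y_Q)$. Every $z\in E$ lies on a *crossing arc*: an arc of $\Gamma$ inside $64Q$ running from $x=x_Q-10S$ to $x=x_Q+10S$.

(b) The expected sum of $\kappa(Q)$ over active squares of levels $1,\dots,J$ is $O(m)$.

*Proof:* (a) By (S), the set $\Gamma\cap64Q$ is within vertical distance $S/500$ of a line that meets $15Q$ and has slope in $[-1,1]$. In particular, its points satisfy

$$|y'-y|\le|x'-x|+\min\{S/250,\ O(\theta(Q))\}.\tag{4}$$

Over $|x-x_Q|\le10S$, the line stays within $25S$ of $y_Q$. So $\Gamma$ avoids the top and bottom of $64Q$ in this range. Since $\Gamma\not\subset64Q$, we can follow it from $z$ in both directions until it first reaches $x=x_Q\pm10S$.

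Suppose both ends are on the left. Then each integer $c\in[x_Q-10S,x_Q-9S]$ gives an excursion for $\psi=x$ through $z$, with height in $[S,20S]$. This contradicts $\nu(Q)\le S$. The right side is symmetric.

(b) Let $a(Q)$ be $\nu(Q)$ plus the total side of the rough squares that meet $64Q$ and have side in $[\sigma,S]$. A given excursion or rough square is counted at $O(1)$ levels, and for $O(1)$ squares per level. Rough squares have total side at most $\eta^{-2}\mathcal J[1,\infty]$. Hence $\sum_Qa(Q)\lesssim m$. For bad $Q$ we have $\kappa(Q)\le a(Q)$.

We claim that a good $Q$ has $O(a(Q))$ irregular columns in each admissible orientation. Let $z=(x,y)$ and $z'=(x',y')$ violate (3), and put $d=|y'-y|$. By (4), $\sigma<d\le S/200$. Choose a dyadic square $W\ni z$ with $d/2<\ell(W)\le d$. The columns for which $W$ is rough number $O(a(Q))$.

Suppose $W$ is not rough. Follow the crossing arc from $z$ toward its right end, up to the first point $z''=(x'',y'')$ at distance $d$ from $z$. Applying (S) in $W$ to the line $zz'$ gives $|x''-x|\le d/4$, so $|y''-y|=d$. One of the forms $\psi=2x\pm y$ therefore has $\psi(z'')\le\psi(z)-d/2$. At the left end of the crossing arc, (4) gives $\psi\le\psi(z)-2S$.

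Thus each integer $c\in[\psi(z)-d/2,\ \psi(z)-d/4]$ gives an excursion through $z$ that is contained in the crossing arc. Its height is in $[d/4,200S]$, and one of its ends is within $d$ of $z$. So at least $d/8$ excursions counted by $\nu(Q)$ have an end over $[x-d,x+d]$.

By the Vitali covering lemma, these intervals have a disjoint subfamily whose triples cover all such columns $x$. The subfamily has total length $O(\nu(Q))$, which proves the claim.

Given $u$, each column is a probe column with probability $1/s$. Hence $\mathbb E[\kappa(Q)\mid u]\lesssim s+a(Q)$. The terms $s$ sum to $O(m/r)$ per level, and there are $O(\log n)=O(r)$ levels. ■

*Lemma 3:* The scout of an active $j$-square $Q$ takes $O\big(\kappa(Q)+\theta(Q)+\sum_q\theta(q)\big)$ samples, where $q$ ranges over active $(j-1)$-squares meeting $64Q$. If $Q$ is good, the scout visits every regular probe column.

*Proof:* Every probe costs $O(S)$. If $i\ge2$ and the probe at $x_{i+1}$ is not the last, then by (2) it costs

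$$O(\sigma+|y_{i+1}-2y_i+y_{i-1}|)=O(x_{i+2}-x_{i-1}).\tag{5}$$

So every scout costs $O(S)$, which settles the case of bad $Q$.

Let $Q$ be good. By Lemma 2(a), every probe succeeds. If $x>x_{i+1}$ is a regular probe column, then (3) gives

$$|y_{i+1}-y_i|\le5(x-x_i)+5(x-x_{i+1})+2\sigma\le10(x-x_i).$$

Thus $x$ satisfies (2), and the scout neither skips it nor halts before it.

The terms $\sigma$ in the probe costs sum to $O(r\sigma)=O(s)$. Apart from these, the first two probes cost $O(\theta(Q))$ by (S). Consider a later probe, at $x_{i+1}$.

If $x_i$ is regular and $x_{i\pm1}=x_i\pm s$, then $z_{i\pm1}$ are within $6s$ of $z_i$. The line $z_{i-1}z_i$ has slope in $[-6,6]$. By (S), the guess is off by $O(\theta(q))$ for a $(j-1)$-square $q\ni z_i$. Each $q$ is used at most twice.

Otherwise, an irregular probe column lies strictly between $x_{i-1}$ and $x_{i+1}$. The cost is bounded by (5), or, for the last probe, by $O(\theta(Q)+x_{i+1}-x_{i-1})$ using (4). The interval in either bound contains at least one irregular probe column and at most four regular ones. Its length is therefore $O(s)$ times its number of irregular probe columns. These intervals have bounded overlap, so their lengths sum to $O(s\,\iota(Q))$. ■

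*Lemma 4:* For each scouted $j$-square $Q$ there is a family $\mathcal W(Q)$ of dyadic squares, with sides in $[s,S]$ and total side $O(\kappa(Q))$, with the following property. In any call of TRACE with $Q\in\mathcal F$, every square that line 4 selects inside $15Q$ meets $\Gamma\cap\bigcup\mathcal W(Q)$.

*Proof:* Use the orientation of the scout. If $Q$ is bad or has no regular probe column, then $\kappa(Q)\ge S$, and we take the $j$-squares in $15Q$.

Otherwise, call $[x,x+s]$ *clean* if both ends are regular probe columns. By Lemma 3, the scout finds points $z_i,z_{i+1}$ on these columns. A $(j-1)$-square $q\ni z_i$ is then primed, so $q\in\mathcal F_1$.

Let $z\in\Gamma\cap15Q$ lie over this clean interval. Follow its crossing arc until it reaches one of the two columns. By (3), this subarc stays within $6s$ of $z_i$, and hence in the interior of $15q$. It ends within $\sigma$ of $z_i$ or $z_{i+1}$ on the same column, so its endpoint is known. By (T), line 3 opens every $b$-square containing $z$. Consequently, each square selected in $15Q$ contains a point of $\Gamma$ that lies over no clean interval.

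Cut $I$ at the regular probe columns, and consider a piece that is not clean. If it contains $t$ irregular probe columns, its length is at most $(t+1)s$. Moreover $t\ge1$, except possibly for the two end pieces. The piece has a regular endpoint, so by (3) the part of $\Gamma\cap15Q$ over it is covered by $O(1)$ dyadic squares with side in $[s,S]$ comparable to $\min\{S,(t+1)s\}$. These squares form $\mathcal W(Q)$. ■

## IV. Lower Bound

We now show that no algorithm improves on Theorem 2 by more than a constant factor, even if travel is free.

*Theorem 3:* If $n\le w$ and $R\ge\log^8n$, then $N^*(n,R)\gtrsim n(1+\sqrt{\log n}/\log R)$.

The idea is that a sample at distance $d$ from the discovered part of a random filament hits it with probability about $\sqrt{\log n}/d$ at best. An algorithm with $R$ rounds must advance along the whole filament in each of about $\log n/\log R$ ranges of $d$. Each range costs $\Omega(n/\sqrt{\log n})$ samples. The main difficulty is that misses also carry information.

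*Proof:* Let $L$ be the largest power of two with $L\le n/1200$. Consider an algorithm with expected cost at most $\bar N$. On every input, stop it before it exceeds $R$ rounds or $T=20\bar N$ samples. On valid instances it still succeeds with probability at least $2/3-1/20$.

First let $B$ be a horizontal row of $L$ vertices, together with a uniformly random subset of the vertices directly above it. These $2^L$ instances are valid and share a cut edge. With its coins fixed, the algorithm has at most $2^T$ outputs, so $T\gtrsim n$.

It remains to treat $\log R\le\sqrt{\log n}$. We round $R$ up to a power of two. We may assume $T\le L\log L$, since otherwise the theorem holds.

**The filament.** Let $\beta=(1+\log L)^{-1/2}$. For $\ell=1,2,4,\dots,L$ and $c\in\ell\mathbb Z\cap[0,L]$, the *hat* of scale $\ell$ and center $c$ is $\phi_{\ell,c}(x)=\max\{0,\ell-|x-c|\}$. Set

$$Y(x)=\sum_{\ell,c}a_{\ell,c}\,\phi_{\ell,c}(x),$$

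with independent coefficients uniform on $[-\beta,\beta]$. In each column $x\in\{0,\dots,L-1\}$, let $B$ contain the vertices with heights between $\lfloor Y(x)\rfloor$ and $\lfloor Y(x+1)\rfloor$, inclusive. The given cut edge joins $(0,\lfloor Y(0)\rfloor)$ to its left neighbor.

The columns of $B$ are intervals, and consecutive ones overlap, so $B$ and its complement are connected. Since $|Y|\le2L$, a fixed translation puts $B$ strictly inside the grid.

Column $x$ depends on two hats at each scale, which we call *its* hats. They satisfy $|c-x|\le\ell$, and their values at $x$ sum to $\ell$. The slope $\Delta(x)=Y(x+1)-Y(x)$ is a signed sum of their coefficients, with mean 0 and variance $2/3$. Hence

$$\mathbb E|C|\le4\,\mathbb E|B|\le12L\le n/100.$$

The instance is valid with probability at least $0.99$. We can therefore fix the coins so that the algorithm succeeds with probability at least $0.6$. We ignore samples outside the $L$ columns. The others are *hits* if they lie in $B$ and *misses* otherwise.

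**Marks.** For the analysis, we maintain a set $M$ of marked columns, initially $\{0\}$. Put $d(x)=\operatorname{dist}(x,M)$. A hat is *exposed* if $\operatorname{dist}(c,M)\le9\ell$, and *hidden* otherwise. For the hats of column $x$,

$$\ell<d(x)/10\ \Rightarrow\ \text{hidden},\qquad \ell\ge d(x)/8\ \Rightarrow\ \text{exposed}.\tag{6}$$

Let $\mathbb P^*$ denote probability when the exposed coefficients are kept and the hidden ones are drawn afresh. For a vertex $v=(x_v,y_v)$, put $p(v)=\mathbb P^*(v\in B)$. Call column $x$ *heavy* if

$$\sum_{\text{misses }v:\ |x_v-x|\le d(x)/4}p(v)>\tfrac14 .$$

After each round, mark all columns containing a hit. Then, while a heavy column exists, mark the leftmost one and update all quantities. Marks of the second kind are *forced*. A marked column has no hidden hats and is not heavy, so this process ends.

Let $\omega(x)$ be 1 plus the absolute value of the exposed hats' contribution to $\Delta(x)$. Always $\omega(x)\lesssim\log L$. Let $e(v)$ be the distance from $v$ to $B$ within its column. Lemma 5 below shows that, for $d(x_v)\ge1$ and $\varepsilon\ge0$,

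$$\mathbb P^*\big(e(v)\le\varepsilon\big)\lesssim\frac{\varepsilon+\omega(x_v)}{\beta\,d(x_v)}.\tag{7}$$

It also shows that between rounds the same bound holds for the true probability, conditioned on all answers, marks and exposed coefficients.

For a sample $v$, let $d_v$ and $\omega_v$ be the values of $d(x_v)$ and $\omega(x_v)$ at the start of its round. Fix $s\in\{1,R^3,R^6,\dots\}$ with $S:=sR^3\le L$, and put $\lambda=sR^2$. Let $T_s$ count the samples with $s\le d_v<S$. We will prove

$$\mathbb E\,T_s\gtrsim\beta L.\tag{8}$$

There are $\Omega(\log L/\log R)$ disjoint ranges $[s,S)$. Summing (8) over them gives $T\gtrsim L\sqrt{\log L}/\log R$, as required.

**Required progress.** Call a column *gentle* if, at every column within $2S$ of it, the hats of scale at least $S$ contribute at most 100 in absolute value to $\Delta$. This contribution is constant on aligned blocks of $S$ columns, and at most five blocks are involved. By Chebyshev's and Markov's inequalities, at least half of the columns are gentle with probability at least $0.999$.

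Let $\Phi$ count the gentle columns within $\lambda$ of $M$. Suppose some column has $d(x)>\lambda$ at the end. A correct output identifies a vertex of $B$ in that column. By (7), this has conditional probability $O(\log L/(\beta\lambda))=o(1)$. The success probability of $0.6$ therefore forces $\mathbb E\Phi\ge L/4$ at the end. Initially, $\Phi\le\lambda+1=o(L)$.

Call a mark *short* if it is within $2s$ of the set $M$ at the start of its round. The $\lambda$-neighborhood of that set has $O(L/\lambda)$ components, and short marks extend each by at most $4s$. Over all rounds, short marks add $O(RsL/\lambda)=o(L)$ to $\Phi$.

**Charges.** Any other mark, placed at $x$ when $d(x)=d$, adds at most $3\min\{d,\lambda\}$ to $\Phi$. We charge it as follows.

- If it comes from a hit $v$, charge $\min\{d_v,\lambda\}$ to $v$.
- If it is forced, charge $4p(v)\min\{d,\lambda\}$ to each miss $v$ with $|x_v-x|\le d/4$.

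In both cases the charges total at least $\min\{d,\lambda\}$. Every charged sample has $d_v\ge s$. Indeed, if $d^\circ>2s$ is the value of $d(x)$ at the start of the current round, then $d_v\ge d^\circ-d/4\ge3d^\circ/4$.

We bound the expected total charge to a sample $v$, conditioned on the state at the start of its round. When a forced mark charges $v$, the current distance $\delta=d(x_v)$ lies in $[3d/4,5d/4]$. The mark then reduces this distance by a factor of at least 3. So, with $\delta_i=2^{-i}d_v$, there is at most one such charge with $\delta\in(\delta_i/2,\delta_i]$ for each $0\le i\le\log L$.

By (6), only $O(i+1)$ hats of this column have been exposed since the start of the round of $v$. So $\omega(x_v)\lesssim\omega_v+i$ at the time of the charge. Redrawing the hidden hats moves $Y(x_v)$ and $Y(x_v+1)$ by at most $\beta\delta_i$. Thus $p(v)>0$ implies $e(v)\le\beta\delta_i+1$. Using (7) to bound $p(v)$, the charge is at most a constant times

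$$\min\{\delta_i,\lambda\}\cdot\min\Big\{1,\frac{\omega_v+i}{\beta\delta_i}\Big\}\cdot\mathbf 1\big[e(v)\le\beta\delta_i+1\big].$$

At the start of the round of $v$, the last event has conditional probability $O((\beta\delta_i+\omega_v)/(\beta d_v))$. The expected total charge to $v$ is therefore at most a constant times

$$\sum_{0\le i\le\log L}\frac{(\omega_v+i)\min\{\delta_i,\lambda\}}{\beta d_v}\ \lesssim\ \min\Big\{\frac{\omega_v}{\beta},\ \frac{\lambda\log^2L}{\beta d_v}\Big\}.\tag{9}$$

The term $i=0$ also covers the charge for a hit.

By the second bound in (9), samples with $d_v\ge S$ receive total expected charge $O(T\log^2L/(\beta R))=o(L)$.

For the other samples, only charges from marks that increase $\Phi$ matter. Such a mark is within $\lambda$ of a gentle column. If it charges a sample with $d_v<S$, then $x_v$ is within $S/3$ of the mark, and hence within $2S$ of the gentle column. At the start of the round of $v$, (6) shows that its hats of scale at least $S$ were exposed and those of scale less than $s/10$ were hidden. Therefore

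$$\omega_v\le101+O(\beta\log R)=O(1).$$

This bound on $\omega_v$ can be checked at the start of the round. So (9) applies to the samples that satisfy it and have $s\le d_v<S$, and their total expected charge is $O(\mathbb E\,T_s/\beta)$. Altogether,

$$L/4\le\mathbb E\Phi\le o(L)+O(\mathbb E\,T_s/\beta),$$

which proves (8). ■

*Lemma 5:* Inequality (7) holds in every state. Between rounds, once the forced marks have been placed, any event determined by the hats of one column has conditional probability at most twice its $\mathbb P^*$-probability.

*Proof:* Write $x=x_v$. Inequality (7) is trivial if $d(x)\le10$. Otherwise, by (6), column $x$ has a hidden hat of scale $\ell\ge d(x)/20$ whose value at $x$ is at least $\ell/2$. Fix all other coefficients, and let $\Delta'$ be their contribution to $\Delta(x)$.

Then $Y(x)$ is uniform on an interval of length at least $\beta\ell$. The event $e(v)\le\varepsilon$ requires $|Y(x)-y_v|\le\varepsilon+2+|\Delta'|$. Since $\mathbb E^*|\Delta'|\le\omega(x)$, averaging gives (7).

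For the second assertion, note that all hits lie in marked columns. Changing the hidden coefficients therefore preserves the whole history exactly when all misses stay outside $B$. The conditional law is thus $\mathbb P^*$ conditioned on this event.

For a set $U$ of misses, let $A_U$ be the event $U\cap B=\emptyset$. We show by induction on $|U|$ that $\mathbb P^*(H\mid A_U)\le2\,\mathbb P^*(H)$ for every event $H$ determined by the hats of a single column $x$.

Let $U_1$ consist of the members of $U$ whose columns share a hidden hat with $x$, and let $U_2=U\setminus U_1$. Under $\mathbb P^*$, the event $H$ is independent of $A_{U_2}$. This settles the case $U_1=\emptyset$. By (6), each $v\in U_1$ has $|x_v-x|\le d(x)/4$. Since $x$ is not heavy, the induction hypothesis gives

$$\mathbb P^*(H\mid A_U)\le\frac{\mathbb P^*(H\mid A_{U_2})}{1-\sum_{v\in U_1}\mathbb P^*(v\in B\mid A_{U_2})}\le\frac{\mathbb P^*(H)}{1-2\cdot\frac14}.\qquad■$$

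Theorems 1–3 establish (1). Since $N^*(n,R)$ is nonincreasing in $R$, they also show that, for $n\le w$, we have $N^*(n,R)=O(n)$ if and only if $\log R=\Omega(\sqrt{\log n})$.

Finally, we return to the cost model of [1]. The grid occupies the unit square, a sample takes time $T_s$, and travel takes time $T_t$ per unit distance.

*Corollary 1:* Fix $T_s,T_t>0$. Let $n\le w$ and $1\le k\le n/\log^8n$, and suppose $k$ sensors share their readings instantly and computation is free. Under Assumption 1 with $|C|\le n$, the least deadline by which they can recover $C$ with probability at least $2/3$ on every instance is

$$\Theta\!\left(\frac nk\Big(1+\frac{\sqrt{\log n}}{\log(n/k)}\Big)\right),$$

with constants depending on $T_s$ and $T_t$.

*Proof:* Run Algorithm 1 with $R=\lceil n/k\rceil$. A round of $N$ samples takes time at most $\lceil N/k\rceil(T_s+\sqrt2\,T_t)$. Theorems 1 and 2 and Markov's inequality give the upper bound.

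Conversely, divide the time before the deadline into $R$ slots of length $T_s$. Samples begun in the same slot cannot depend on one another's outcomes. This gives an algorithm with $R$ rounds and at most $kR$ samples. If $R\ge(n/k)^2$, the lower bound is immediate. Otherwise it follows from Theorem 3 with $\lceil(n/k)^2\rceil$ rounds. ■

In this range of $k$, a fleet achieves linear speedup exactly when $k\le n/2^{\Omega(\sqrt{\log n})}$.

## V. Conclusion

Under Assumption 1, we have determined the randomized sample complexity of exact boundary recovery up to constant factors, for $n\le w$ and at least $\log^8n$ rounds. The linear sample complexity of CuP survives parallelization down to $2^{\Theta(\sqrt{\log n})}$ rounds and no further.

Our algorithm has large constants, and we do not claim that it keeps the distance or computation guarantees of CuP. The lower bound uses thin regions, so it does not address the radial Lipschitz boundaries also considered in [1]. Tight bounds for fewer rounds, for deterministic algorithms and for noisy labels remain to be found.
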